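# Tight Mistake Bounds for Repeated Contextual Auctions against a Strategic Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many goods a seller must misprice in repeated contextual posted-price auctions with a strategic buyer who has a fixed linear valuation and a known discount rate $\gamma\in(0,1)$. A round is a *mistake* if its revenue differs from the valuation by more than $\varepsilon$. The $O(\log^2T)$ regret bound of Zhiyanov & Drutsa (2020) comes from an $O(\log^2T)$ bound on mistakes at $\varepsilon=2/T$. We show that this count can be reduced by a factor of order $\log\log T$ and no more. For fixed $\gamma$ and dimension $d\ge2$, small $\varepsilon$, and a long enough horizon, the minimax number of mistakes is $\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$, even for randomized sellers. We also determine the dependence on $d$ and $\gamma$. With a myopic buyer, or without contexts, $O(\log(1/\varepsilon))$ mistakes suffice. Finally, for fixed $d\ge2$ and $\gamma$, deterministic algorithms can attain worst-case regret $O(\log T)$, and those that do make $\Omega(\log^2T)$ mistakes at $\varepsilon=2/T$ in the worst case.

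## 1. Introduction

An ad exchange sells a stream of different impressions to the same advertiser and learns his valuation from the prices he accepts. The advertiser knows that his decisions affect later prices, so he may answer untruthfully. The standard defense relies on his impatience: the seller lets time pass before she uses an answer (Amin et al., 2013; Mohri & Munoz, 2014).

Zhiyanov & Drutsa (2020) applied this defense to linear valuations with adversarial contexts. Their algorithm makes $O(\log T)$ bisection steps and follows each with $O(\log T)$ penalization rounds. In every other round it earns the valuation up to $2/T$. It therefore guarantees more than small regret: all but $O(\log^2T)$ goods are priced almost exactly.

The second logarithm is absent when the buyer is myopic. It is also absent when all goods are identical, because a penalization of constant length is then enough. We ask whether it is necessary when contexts and strategic behavior occur together.

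We show that it is, up to a double logarithm. Put
$$L:=\ln(1/\varepsilon),\qquad m:=L/\ln(1/\gamma),$$
so that $m$ is the time in which the discount falls to $\varepsilon$. For $d\ge2$, small $\varepsilon$, and a long enough horizon (see Eq. 1), the minimax number of mistakes is
$$\Theta\left(\frac{d\,L\,m}{\ln m}\right),$$
with absolute constants (Theorem 1). The upper bound is attained by a deterministic algorithm. The lower bound covers all randomized algorithms and all tie-breaking rules. Without the factor $d$, it holds even when the contexts are drawn from the buyer's own private belief. This is *the main contribution of our work*.

We also find the trade-off between mistakes and regret for deterministic algorithms. Fix $d\ge2$ and $\gamma$, and let $\varepsilon=2/T$. Under a worst-case regret budget $\lambda\ln T$, with $\lambda$ above a constant, the optimal number of mistakes is $\Theta(\ln^2T/\ln\min\{\lambda,\ln T\})$ (Theorem 2). Our lower bounds concern mistakes and do not bound regret alone.

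The lower bounds use contexts that cancel the discount. Suppose the weight of an unknown feature grows by a factor $1/\gamma$ per round. With respect to that feature, the buyer then acts as if he were perfectly patient, and his valuation matters only through the *number* of goods he buys. Such growth can last $\Theta(m)$ rounds, during which the seller learns only $O(\log m)$ bits. To extend this argument to randomized sellers, we add small private perturbations to the buyer's belief.

## 2. Setup of Repeated Contextual Auctions

We use the model of Zhiyanov & Drutsa (2020). In round $t\le T$, both parties observe a context $x_t\in\mathbb X:=\{x\in\mathbb R^d_+:\|x\|=1\}$. The buyer has a private parameter $\theta^*\in[0,1]^d$ and values the good at $v_t=\langle x_t,\theta^*\rangle\in[0,\sqrt d]$. The seller posts a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$).

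The seller announces her *pricing algorithm* $\mathcal A$ in advance. It has the form $p_t=F_t(x_{1:t},p_{1:t-1},a_{1:t-1},\omega_t)$, with measurable $F_t$ and independent uniform *coins* $\omega_t$. Every randomized algorithm can be written this way, by sampling each price from its conditional law given the public history. A deterministic algorithm ignores its coins.

The buyer has a private *belief* $D$ about the context sequence, specified by the law of each context given the earlier ones. In each round he maximizes the expectation of $\sum_{s\ge t}\gamma^{s-t}a_s(v_s-p_s)$ under this belief. Ties may be broken in any way. The realized contexts do not depend on the play, and they need not be drawn from $D$.

We consider two losses:
$$\mathrm{SReg}:=\sum_{t=1}^T(v_t-a_tp_t),\qquad \mathrm{Mist}_\varepsilon:=\#\{t\le T:|v_t-a_tp_t|>\varepsilon\}.$$
Let $\mathrm{SReg}(\mathcal A)$ and $\mathrm{Mist}_\varepsilon(\mathcal A)$ be the suprema, over $\theta^*$, $D$ and $x_{1:T}$, of their expectations over the coins. Our lower bounds use only finitely supported beliefs and realizations of positive probability.

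Put $H:=1/(1-\gamma)$. We assume throughout that, for a large absolute constant $C_0$,
$$L\ge C_0\big(\ln(2dH)+\ln^2(1/\gamma)\big),\qquad T\ge dLm. \tag{1}$$
For fixed $d$ and $\gamma$ and $\varepsilon=2/T$, this holds for all large $T$. Since $m^2\ge C_0L$ and $m\le HL$, Eq. 1 gives
$$m\ge256,\qquad L\le m^2,\qquad \ln m\le L/1000. \tag{2}$$

## 3. Related Work and Background

**Related work.** Two lines of work are closest to ours. The first assumes a myopic buyer. Lobel et al. (2017) count the guesses that miss the valuation by more than $\varepsilon$. For parameters in the unit ball they prove the bounds $O(d\log(d/\varepsilon))$ and $\Omega(d\log(1/(\varepsilon\sqrt d)))$. Our proofs apply unchanged to their loss $\#\{t:|v_t-p_t|>\varepsilon\}$. For revenue, Liu et al. (2021) obtain regret $O(d\log\log T+d\log d)$, improving on Leme & Schneider (2018).

The second line assumes a discounting buyer. Without contexts, Amin et al. (2013) prove that regret is $\Omega(H)$. Drutsa (2017) attains $O(\log\log T)$ for fixed $\gamma$, and Haghtalab et al. (2022) attain $O(\log T+H\log H)$. Zuo (2026) attains $O(H)$ with menus in place of posted prices. Amin et al. (2014) and Golrezaei et al. (2019) treat random contexts.

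For adversarial contexts, the proof of Theorem 1 of Zhiyanov & Drutsa (2020) gives $O(d^2Lm)$ mistakes at $\varepsilon=2/T$. Combining the delay reduction of Haghtalab et al. (2022) with a myopic algorithm that tolerates small errors gives $O(dLm)$. For fixed $\gamma$, the best earlier lower bound known to us is the counting bound $\Omega(dL)$. We improve both sides until they meet.

**Background on the techniques.** Our algorithm borrows delays and batching from Haghtalab et al. (2022). It borrows enlarged knowledge sets and a cone estimate from Liu et al. (2021). The lower bound draws on the fact that a perfectly patient buyer cannot be learned cheaply (Amin et al., 2013), and Lemma 2 is a quantitative form of the monotonicity argument of Myerson (1981). Removing near-ties by random perturbation is in the spirit of the isolation lemma (Mulmuley et al., 1987). Hiding the perturbation in a table too large to communicate is in the spirit of bounded-storage cryptography (Maurer, 1992).

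## 4. Auxiliary definitions and statements

**Definition 1.** The *gain* $G_t$ is the buyer's optimal expected surplus if he accepts $p_t$, minus his optimal expected surplus if he rejects it. Both are discounted to round $t$.

The buyer accepts when $G_t>0$ and rejects when $G_t<0$. His optimal continuation surplus always lies in $[0,H\sqrt d]$. The next statement is the usual delay argument.

**Statement 1.** *Suppose that, whatever the later contexts and decisions, $a_t$ has no effect on $p_{t+1},\dots,p_{t+r}$. Then $|G_t-(v_t-p_t)|\le\gamma^rH\sqrt d$. If $a_t$ affects no later price, then $G_t=v_t-p_t$.*

*Proof.* Let $V$ be the largest expected discounted surplus obtainable from the next $r$ rounds alone. It is the same after both decisions. After either decision, the optimal surplus from all later rounds lies in $[V,V+\gamma^rH\sqrt d]$. If no later price is affected, the two continuation surpluses are equal. ∎

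We now describe the hard instances. Let $d\ge2$ and $n:=\lfloor m/4\rfloor$. We call the context $e_1$ *neutral*.

**Definition 2.** The context with *stake* $\delta$ in coordinate $i\ge2$ is $\sqrt{1-\delta^2}\,e_1+\delta e_i$. A *sweep* consists of $n$ consecutive rounds whose stakes, all in one coordinate, are
$$\delta_s=w_s\gamma^{-s},\qquad s=0,\dots,n-1,$$
with *weights* $w_s\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. A *block* consists of $J$ consecutive sweeps in one coordinate, and its length is $N:=nJ$.

All stakes satisfy $\sqrt\varepsilon\le\delta_s\le2\varepsilon^{1/4}\le1/2$. The realized sequence has one block for each $i=2,\dots,d$, followed by neutral contexts. We always take $J\le L$, so the blocks fit into the horizon and $N\le m^3$. Within block $i$ we write $z:=\theta^*_i$ and call $z$ the buyer's *type*.

**Statement 2.** *Let $\theta_1^*\ge3/4$. In every round of a sweep, $v_t\ge1/2$. If the round is not a mistake, then $z$ lies in an interval of length $2\sqrt\varepsilon$ determined by $x_t$, $p_t$ and $\theta^*_1$.*

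*Proof.* If the stake is $\delta$, then $v_t=\theta_1^*\sqrt{1-\delta^2}+\delta z\ge1/2$. A round without a mistake therefore has $a_t=1$ and $|v_t-p_t|\le\varepsilon$. This determines $z$ up to an error $\varepsilon/\delta\le\sqrt\varepsilon$. ∎

The buyer's belief follows the same schedule of blocks, with one difference. After each round of a block, he assigns some probability, the *hazard*, to a *stop*, after which all contexts are neutral. The hazard after the last block is 1.

It is convenient to set some earlier hazards to 1 as well, although the realized sequence continues. The next statement removes this use of null events.

**Statement 3.** *If these earlier hazards are changed from $1$ to $1-\kappa$, every gain changes by at most $2\kappa TH\sqrt d$. In particular, if all gains in the blocks are nonzero along a play, then the decisions in the blocks stay the same for all small enough $\kappa>0$.*

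*Proof.* Continuation surpluses lie in $[0,H\sqrt d]$. Hence each step of backward induction adds at most $\kappa H\sqrt d$ to the largest difference between the optimal surpluses under the two beliefs. A gain involves two such surpluses. ∎

## 5. Limits on localization of the buyer valuation

### 5.1. Deterministic algorithms

In this subsection all weights equal one number $w$. The hazard is 0 inside each sweep and 1 at its end.

**Proposition 1.** *For every deterministic algorithm and every $J\le L$, there are $w\in[\sqrt\varepsilon,2\sqrt\varepsilon]$ and $\theta_1^*\in[3/4,1]$ such that the following holds for every sweep, every history $h$ before it, and all but finitely many $z$.*

*(a) All gains along the buyer's play in the sweep are nonzero. His decisions in the sweep are determined by $h$ and by the number of his rejections in it.*

*(b) His undiscounted surplus in the sweep is at least $-H$.*

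*Proof.* (a) Suppose the buyer makes the decisions $a\in\{0,1\}^n$ and then acts optimally on the neutral goods that he expects. His surplus, discounted to the start of the sweep, is
$$wz\sum_sa_s+\Phi_{h,a}(\theta_1^*). \tag{3}$$
Here $\Phi_{h,a}$ does not depend on $z$. It is a maximum of finitely many affine functions, whose slopes have the form
$$\sum_{s<n}a_s\sqrt{\gamma^{2s}-w^2}+\sum_{n\le s\le T}b_s\gamma^s,\qquad b_s\in\{0,1\}.$$

For $a\ne a'$, let $s^*$ be the last index at which they differ. The function $w\mapsto\sum_{s\le s^*}(a_s-a'_s)\sqrt{\gamma^{2s}-w^2}$ is analytic on $(0,\gamma^{s^*})$. It is not constant, because its derivative is unbounded near $\gamma^{s^*}$. So it takes each value only finitely often on $[\sqrt\varepsilon,2\sqrt\varepsilon]$.

We can therefore choose $w$ so that $\Phi_{h,a}$ and $\Phi_{h,a'}$ have no common slope whenever $a\ne a'$. They then agree at only finitely many points. There are finitely many histories, so we can choose $\theta_1^*$ with $\Phi_{h,a}(\theta_1^*)\ne\Phi_{h,a'}(\theta_1^*)$ for all $h$ and all $a\neq a'$.

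Among the vectors $a$ with a given number of rejections, Eq. 3 now has a unique maximizer, and it does not depend on $z$. These $n+1$ candidates have different slopes in $z$. Hence the overall maximizer is unique for all but finitely many $z$, which proves (a).

(b) Let $V_s\ge0$ be the buyer's optimal surplus from position $s$ onward, under his belief and discounted to that position. His surplus at position $s$ is $V_s-\gamma V_{s+1}\ge V_s-V_{s+1}$. The sum over the sweep is at least $-V_n$. Finally, $V_n\le H$, because a neutral good is worth at most 1. ∎

**Corollary 1.** *Let $d\ge2$, $\lambda\ge2$ and $\lambda H\le m$. Every deterministic algorithm with $\mathrm{SReg}(\mathcal A)\le\lambda dL$ has $\mathrm{Mist}_\varepsilon(\mathcal A)=\Omega\big(dLm/\ln(\lambda H)\big)$.*

*Proof.* Put $\Lambda:=\lambda H$, $J:=\lfloor L/(100\ln\Lambda)\rfloor$ and $R:=\lfloor12\Lambda L\rfloor$. By Eq. 2, $J\ge L/(200\ln\Lambda)$. Hence $e(J+R)/J\le2600e\Lambda\ln\Lambda\le\Lambda^{15}$, and
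$$\binom{J+R}{J}\le\Lambda^{15J}\le\varepsilon^{-1/4}.$$

Take $w$ and $\theta_1^*$ from Proposition 1. We choose $\theta_2^*,\dots,\theta_d^*$ in this order, avoiding the finitely many exceptional values. Each choice leaves the earlier blocks unchanged.

If some type makes more than $R$ rejections in the current block, we choose it and call the block *costly*. Otherwise, by Proposition 1(a), the play in the block is determined by $J$ nonnegative integers with sum at most $R$. So there are at most $\binom{J+R}{J}$ plays. By Statement 2, the types that avoid a mistake in at least one round have measure at most
$$N\varepsilon^{-1/4}\cdot2\sqrt\varepsilon\le2m^3\varepsilon^{1/4}<1.$$
In this case we choose a type for which all $N$ rounds are mistakes. After all choices are made, Statement 3 gives the realized sequence positive probability without changing the play in the blocks.

The regret equals the buyer's undiscounted surplus plus the total value of the rejected goods. His surplus on the final neutral goods is nonnegative, by the telescoping argument of Proposition 1(b) with terminal value 0. If at least half of the blocks were costly, the regret would be at least
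$$\frac{d-1}2\cdot6\Lambda L-(d-1)JH>2(d-1)\Lambda L\ge\lambda dL.$$
This contradicts the assumption. So there are at least $(d-1)nJ/2$ mistakes. ∎

### 5.2. Randomized algorithms

For a randomized algorithm, the expected number of purchases is a continuous quantity, and the counting above fails. We perturb the belief so that the seller can rarely make the buyer almost indifferent. Two types that are likely to act differently must then have noticeably different expected purchases.

Let $\theta_1^*=1$ and
$$J:=\lfloor L/(144\ln m)\rfloor,\qquad K:=4^NN^4,\qquad\eta:=1/(8N^3).$$
Consider one block, fix the history before it, and number its rounds $1,\dots,N$.

Round $t$ has a *tag* $\xi_t$, uniform on $\{1,\dots,K\}$. Its weight is $\sqrt\varepsilon\,(1+\xi_t/K)$, so the tag can be read from the context. We write $\delta_t$ for its stake. The hazard after round $t<N$ is $\rho_t(\xi_t)$, where $\rho_t$ is a *table* of $K$ numbers. The hazard after round $N$ is 1. The tables are part of $D$, so only the buyer knows them.

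Let $\mathbb P$ be the law under which no stop occurs, $z$ is uniform on $[0,1]$, and all table entries are uniform on $[0,1/(2N)]$. The type, the entries, the tags and the coins are independent. Whatever the tables and tags,
$$\prod_{t<N}\big(1-\rho_t(\xi_t)\big)\ge1/2. \tag{4}$$

Let $A_t$ be the gain computed as if a stop after round $t$ were certain. For $t<N$, let $B_t$ be the gain computed as if that stop were impossible. The next context shows the buyer which case has occurred, so
$$G_t=\rho_t(\xi_t)A_t+(1-\rho_t(\xi_t))B_t\quad(t<N),\qquad G_N=A_N.$$
The value of a neutral good does not involve $z$. Hence, at a fixed history and price,
$$A_t(z)-A_t(z')=\delta_t(z-z'). \tag{5}$$

We call round $t$ *fragile* if $|G_t|\le\eta|A_t|$. For definiteness, let the buyer accept when $G_t=0$. The next lemma shows that this convention has no effect.

**Lemma 1.** *For every round $t$ of the block, $\mathbb P(G_t=0)=0$ and $\mathbb P(t\text{ is fragile})\le2/N^2$.*

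*Proof.* Condition on $z$, the coins, the tags before round $t$, and all tables other than $\rho_t$. A candidate decision sequence $a\in\{0,1\}^{t-1}$ and a candidate tag $\xi$ then determine the history and the price in round $t$. They also determine $A_t$ and $B_t$, which do not involve $\rho_t$. By Eq. 5, these finitely many values of $A_t$ are almost surely all nonzero. This settles the case $t=N$.

Let $t<N$ and fix $(a,\xi)$. As a function of the hazard $\rho\le1/2$,
$$\frac{G_t}{1-\rho}=B_t+\frac{\rho}{1-\rho}A_t$$
is strictly monotone, with derivative at least $|A_t|$ in absolute value. It vanishes for at most one $\rho$, which gives the first claim.

In a fragile round its absolute value is at most $2\eta|A_t|$. This confines $\rho$ to an interval $I(a,\xi)$ of length at most $4\eta$. Let $f_a$ be the fraction of tags $\xi$ with $\rho_t(\xi)\in I(a,\xi)$. It is an average of $K$ independent indicators, so its mean is at most $8N\eta=1/N^2$ and its standard deviation is at most $K^{-1/2}$.

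The buyer's actual earlier decisions may depend on the table $\rho_t$, but they do not depend on $\xi_t$. Therefore the probability that round $t$ is fragile is at most
$$\mathbb E\max_af_a\le\frac1{N^2}+\sum_a\mathbb E|f_a-\mathbb Ef_a|\le\frac1{N^2}+\frac{2^N}{\sqrt K}=\frac2{N^2}.\qquad∎$$

**Lemma 2.** *Fix the tables and the history before a sweep. There is a function $Q:[0,1]\to[0,2N\sqrt\varepsilon]$ with the following property. Run two types $z,z'$ from this history with the same tags and coins. Let $E$ be the event that they disagree during the sweep and that the round of their first disagreement is fragile for neither. Then*
$$\mathbb P(E)\le\frac{2\,|Q(z)-Q(z')|}{\eta\sqrt\varepsilon}.$$

*Proof.* Let the sweep start in round $t_0$. Write $\mathbb E_D$ for expectation under the belief and the coins, given that no stop precedes $t_0$. Let $\pi_z$ be the optimal strategy of type $z$, and put
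$$Q(z):=\mathbb E_D\sum_{t\ge t_0}\gamma^{t-t_0}a_t\delta_t\quad\text{under }\pi_z,$$
where neutral goods have stake 0. The sum has at most $N$ nonzero terms, each at most $2\sqrt\varepsilon$.

Let $U(z,z')$ be the expected surplus, discounted to $t_0$, of type $z$ when he follows $\pi_{z'}$. It equals $zQ(z')$ plus a term that depends only on $z'$. Hence
$$[U(z,z)-U(z,z')]+[U(z',z')-U(z',z)]=(z-z')(Q(z)-Q(z')). \tag{6}$$

Let $\nu$ be the first round in which the two strategies disagree. Suppose type $z$ follows $\pi_{z'}$ through round $\nu$ and plays optimally afterwards. This is at least as good for him as following $\pi_{z'}$ forever. Compared with $\pi_z$, it loses exactly $\mathbb E_D[\gamma^{\nu-t_0}|G_\nu(z)|]$, where the integrand is 0 if there is no disagreement. The same holds with the types exchanged. So the left side of Eq. 6 is at least
$$\mathbb E_D\big[\gamma^{\nu-t_0}\big(|G_\nu(z)|+|G_\nu(z')|\big)\big].$$

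On $E$, Eq. 5 shows that the integrand is at least
$$\eta\gamma^{\nu-t_0}\big(|A_\nu(z)|+|A_\nu(z')|\big)\ge\eta\gamma^{\nu-t_0}\delta_\nu|z-z'|\ge\eta\sqrt\varepsilon\,|z-z'|.$$
The last step is where the growing stakes cancel the discount. By Eq. 4, the belief gives $E$ probability at least $\mathbb P(E)/2$. Dividing by $|z-z'|$ finishes the proof; for $z=z'$ the event $E$ is empty. ∎

**Proposition 2.** *For every randomized algorithm and every history before the block, each round of the block is a mistake with $\mathbb P$-probability at least $1/4$.*

*Proof.* Let $W$ consist of all tables, tags and coins of the block, and let $Y_j\in\{0,1\}^n$ be the decisions in sweep $j$. We write $\mathrm{Ent}$ for entropy in nats and first show that
$$\mathrm{Ent}(Y_j\mid W,Y_{1:j-1})\le18\ln m. \tag{7}$$

Take $Q$ from Lemma 2 for the history before sweep $j$, and put $g:=\lfloor NQ(z)/(\eta\sqrt\varepsilon)\rfloor$. This variable takes at most $17N^5$ values. Conditionally on $(W,Y_{1:j-1},g)$, draw an independent copy $z'$ of $z$. Let $Y_j'$ be its decisions in sweep $j$. Then $(z',W)$ has the same law as $(z,W)$, both types reach the same history before the sweep, and $|Q(z)-Q(z')|\le\eta\sqrt\varepsilon/N$.

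The variables $Y_{1:j-1}$ and $g$ are functions of $z$, the tables, and the tags and coins of earlier sweeps. So the tags and coins of sweep $j$ are independent of these data together with $z'$, and Lemma 2 applies conditionally. Adding the bound of Lemma 1 for each of the two types gives
$$\mathbb P(Y_j\ne Y_j')\le\frac2N+2n\cdot\frac2{N^2}\le\frac6N.$$

Given $(W,Y_{1:j-1},g)$, the vectors $Y_j$ and $Y_j'$ are independent. Conditioning on $Y_j'$ as well therefore leaves the entropy of $Y_j$ unchanged. Fano's inequality gives
$$\mathrm{Ent}(Y_j\mid W,Y_{1:j-1},g)\le\mathrm{Ent}(Y_j\mid Y'_j)\le\ln2+\frac6N\,n\ln2\le7\ln2.$$
Removing the conditioning on $g$ costs at most $\ln(17N^5)$. Since $N\le m^3$, the total is at most $15\ln m+8$, which proves Eq. 7.

Summing over the sweeps, $\mathrm{Ent}(Y_{1:J}\mid W)\le L/8$. Call a decision sequence *likely* if its conditional probability given $W$ is at least $\varepsilon^{1/4}$. By Markov's inequality, $Y_{1:J}$ is likely with probability at least $1/2$.

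For each $W$ there are at most $\varepsilon^{-1/4}$ likely sequences, and each determines $x_t$ and $p_t$. The type is uniform and independent of $W$. By Statement 2, the probability that round $t$ is not a mistake is at most $1/2+\varepsilon^{-1/4}\cdot2\sqrt\varepsilon\le3/4$. ∎

## 6. Algorithm

Section 5 limits the seller to $O(\log m)$ bits per $\Theta(m)$ rounds. Algorithm 1 attains this rate by asking $k$ questions before it reads any answer. The questions concern arbitrary directions that arrive online, so we choose their thresholds greedily.

The algorithm keeps a convex *knowledge set* $S$. Put
$$\mathrm{width}(S,x):=\max_{\theta\in S}\langle x,\theta\rangle-\min_{\theta\in S}\langle x,\theta\rangle.$$
The *safe price* for $x$ is $\max\{0,\min_{\theta\in S}\langle x,\theta\rangle\}$. The *collision probability* of a family of hyperplanes is the probability that none of them separates two independent uniform points of $S$.

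**Algorithm 1.** The parameters are an accuracy $\varepsilon\in(0,1]$ and an integer $k\ge256$. Put
$$\sigma:=\frac{\varepsilon}{dk^2},\qquad r:=\left\lceil\frac{\ln(H\sqrt d/\sigma)}{\ln(1/\gamma)}\right\rceil.$$
Start with $S:=\{\theta:\|\theta\|\le2\sqrt d\}$ and repeat the following *epoch* until the horizon ends.

1. Until $k$ queries have been made in this epoch, handle each context $x_t$ as follows.
   - If $\mathrm{width}(S,x_t)\le\varepsilon$, offer the safe price.
   - Otherwise make the next *query*, say the $j$-th. Set $u_j:=x_t$. Choose $y_j$ to minimize the collision probability of the hyperplanes $\{\langle u_l,\theta\rangle=y_l\}$, $l\le j$. Offer the price $\max\{0,y_j\}$. Set $b_j:=1$ if it is accepted or if $y_j<0$, and $b_j:=-1$ otherwise.
2. *Wait* for $r$ rounds, offering safe prices.
3. Replace $S$ by $\{\theta\in S: b_j(\langle u_j,\theta\rangle-y_j)\ge-2\sigma\text{ for all }j\le k\}$.

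The minimum in step 1 exists, because the collision probability is continuous in $y_j$ and constant outside a bounded interval.

### 6.1. Properties of the algorithm

**Lemma 3.** *The set $S$ always contains the ball of radius $\sigma$ around $\theta^*$. Whenever the safe price is offered, the revenue equals that price and $0\le v_t-p_t\le\mathrm{width}(S,x_t)$.*

*Proof.* The initial set contains the ball. An answer to a query is first used in step 3, after at least $r$ further rounds. By Statement 1, $b_j(\langle u_j,\theta^*\rangle-y_j)\ge-\sigma$ whenever $y_j\ge0$. For $y_j<0$ this holds because valuations are nonnegative. So step 3 keeps the ball.

Decisions at safe prices affect no later price. A positive safe price is at most $v_t-\sigma$, so it is accepted. At price 0, the revenue equals the price under either decision. Finally, $\min_{\theta\in S}\langle x_t,\theta\rangle\le p_t\le v_t\le\max_{\theta\in S}\langle x_t,\theta\rangle$. ∎

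**Lemma 4.** *Each completed epoch multiplies the volume of $S$ by at most $k^{-1/4}$.*

*Proof.* Let $\mu$ be the uniform distribution on $S$. Let $c_j$ be the collision probability after $j$ queries, with $c_0=1$.

Suppose $y_j$ were drawn from the law of $\langle u_j,\theta\rangle$ under $\mu$, and let $F$ be its continuous distribution function. The new hyperplane would separate a pair $\theta,\theta'$ with probability
$$\Delta:=|F(\langle u_j,\theta\rangle)-F(\langle u_j,\theta'\rangle)|.$$
For a random pair, $\Delta$ is the distance between two independent uniform points of $[0,1]$, so $\Pr(\Delta\le s)\le2s$. The pairs not yet separated have probability $c_{j-1}$. The integral of $\Delta$ over these pairs is therefore at least
$$\int_0^{c_{j-1}/2}(c_{j-1}-2s)\,ds=c_{j-1}^2/4.$$
The greedy threshold does at least as well, so $c_j\le c_{j-1}-c_{j-1}^2/4$. This gives $1/c_j\ge1/c_{j-1}+1/4$ and $c_k\le4/k$. Every cell cut out by the $k$ hyperplanes thus has measure at most $2/\sqrt k$.

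The new set is covered by one cell and $k$ slabs of thickness $2\sigma$. Take any section of $S$ orthogonal to $u_j$. The two cones that join it to extreme points of $S$ in the directions $\pm u_j$ lie in $S$, and their heights sum to more than $\varepsilon$. So the section has $(d-1)$-dimensional volume at most $d\,\mathrm{Vol}(S)/\varepsilon$. Each slab therefore has measure at most $2\sigma d/\varepsilon=2/k^2$.

In total, the new set has measure at most $2/\sqrt k+2/k\le k^{-1/4}$. ∎

**Corollary 2.** *Algorithm 1 starts at most $P:=1+4d\ln(2\sqrt d/\sigma)/\ln k$ epochs. At most $(k+r)P$ rounds have $\mathrm{width}(S,x_t)>\varepsilon$, and no other round is a mistake.*

*Proof.* By Lemma 3, the volume of $S$ falls by a factor of at most $(2\sqrt d/\sigma)^d$ in total. Lemma 4 then bounds the number of epochs. A round of width above $\varepsilon$ is a query or a waiting round, and Lemma 3 covers all other rounds. ∎

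For $256\le k\le m$, Eqs. 1 and 2 give $\ln(H\sqrt d/\sigma)=O(L)$. Hence
$$r=O(m),\qquad P=O(dL/\ln k). \tag{8}$$

### 6.2. Reducing the regret of the waiting rounds

A waiting round is expensive if its context has large width. A second, coarser copy of the algorithm removes this cost.

**Corollary 3.** *Fix $d$ and $\gamma$. Let $\varepsilon=2/T$, and let $k$ be an integer with $256\le k\le m$. Some deterministic algorithm has $\mathrm{SReg}(\mathcal A)=O(k\ln T/\ln k)$ and $\mathrm{Mist}_\varepsilon(\mathcal A)=O(\ln^2T/\ln k)$.*

*Proof.* Run a *fine* copy of Algorithm 1 with parameters $(\varepsilon,k)$, and let $r$ and $P$ refer to this copy. Run also a *coarse* copy with parameters $(1/r,256)$.

If the coarse set has width above $1/r$ in direction $x_t$, the coarse copy sets the price and the fine copy makes no query. Otherwise the fine copy sets the price, but it replaces its safe price by the larger of the two safe prices. Every round counts toward any waiting period in progress.

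An answer affects no price until the copy that asked for it updates its set. So Lemmas 3 and 4 and the counts of Corollary 2 hold for both copies. There are four kinds of rounds:

- The coarse copy prices $O(\ln^2(2r))=O(\ln^2L)$ rounds, each with regret at most $\sqrt d$.
- The fine copy makes at most $kP$ queries, each with regret at most $\sqrt d$.
- It prices at most $rP$ waiting rounds. Each has regret at most $1/r$, by the coarse safe price.
- Every remaining round has $0\le v_t-a_tp_t\le2/T$.

Summing and using Eq. 8 gives both bounds. ∎

### 6.3. Main results

**Theorem 1.** *Let $d\ge2$ and $\gamma\in(0,1)$, and let $\varepsilon$ and $T$ satisfy Eq. 1. There are absolute constants $c,C>0$ such that:*

*(a) Algorithm 1 with $k=\lfloor m\rfloor$ has $\mathrm{Mist}_\varepsilon(\mathcal A)\le C\,dLm/\ln m$.*

*(b) Every randomized algorithm has $\mathrm{Mist}_\varepsilon(\mathcal A)\ge c\,dLm/\ln m$.*

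*(c) For every randomized algorithm there are $\theta^*$ and $D$ such that, when the contexts are drawn from $D$ itself, the expected number of mistakes is at least $c\,Lm/\ln m$.*

*Proof.* Part (a) follows from Corollary 2 and Eq. 8.

For (b), use the construction of Section 5.2 in each of the $d-1$ blocks, with independent types, tables and tags. The hazard at the end of each block is 1, so the history before a block is independent of that block's random data. Proposition 2 gives at least $(d-1)N/4$ mistakes in expectation.

By Lemma 1, almost surely all gains in the blocks are nonzero. Statement 3 and bounded convergence show that, for some $\kappa>0$, the expectation remains at least $(d-1)N/5$ when the hazards between blocks are $1-\kappa$. Fix types, tables and tags for which the expectation over the coins is at least this large and ties have probability zero. They define $\theta^*$, $D$ and $x_{1:T}$. By Eq. 2, $N=nJ=\Omega(Lm/\ln m)$.

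For (c), use a single block. By Proposition 2, some type and tables give at least $N/4$ mistakes in expectation over the tags and coins, when no stop occurs. By Eq. 4, $D$ produces each full tag sequence with at least half of its probability under $\mathbb P$. So the expectation under $D$ is at least $N/8$. ∎

**Theorem 2.** *Fix $d\ge2$ and $\gamma\in(0,1)$, and let $\varepsilon=2/T$. There is $\lambda_0$ such that, for all large $T$ and all $\lambda\ge\lambda_0$,*
$$\min\big\{\mathrm{Mist}_\varepsilon(\mathcal A):\mathcal A\text{ deterministic},\ \mathrm{SReg}(\mathcal A)\le\lambda\ln T\big\}=\Theta\left(\frac{\ln^2T}{\ln\min\{\lambda,\ln T\}}\right).$$
*All constants depend only on $d$ and $\gamma$.*

*Proof.* The regret in Corollary 3 is at most $C_1k\ln T$ for some constant $C_1$. Taking $k=\lfloor\min\{\lambda/C_1,m\}\rfloor$ gives the upper bound once $\lambda_0$ is large enough.

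For the lower bound, note that $\ln T\le dL$. If $\lambda H\le m$, then $\lambda\le L\le\ln T$, and Corollary 1 applies. Otherwise $\ln\min\{\lambda,\ln T\}=\Theta(\ln\ln T)$, and Theorem 1(b) applies. ∎

## 7. Discussion

**Role of contexts and of strategic behavior:** Both are needed for the lower bound. Against a myopic buyer, Algorithm 1 with $k=256$ and no waiting makes $O(dL)$ mistakes. For $d=1$, a seller who never prices below her current interval leaves the buyer at most its length as surplus per round. A wait of length depending only on $\gamma$ then shrinks the interval by a constant factor, as in Drutsa (2017) and Propositions 1 and 2 of Zhiyanov & Drutsa (2020). This gives $O(L)$ mistakes for fixed $\gamma$.

**Regret:** The $O(\log^2T)$ bound of Zhiyanov & Drutsa (2020) is not tight for regret, since Corollary 3 gives $O(\log T)$. It is nearly tight for the length of the learning phase. An analysis that charges a constant for every mispriced round cannot give a regret bound below order $\log^2T/\log\log T$.

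**Knowledge of $\gamma$:** The upper bounds use $\gamma$ only through Statement 1. They remain valid, with $\gamma_0$ in place of $\gamma$, if the seller knows only an upper bound $\gamma_0<1$.

**Scope of the lower bounds:** Our mistakes include sales at prices more than $\varepsilon$ above the valuation, and Statement 2 uses this. The seller does not know $D$, even in Theorem 1(c). Corollary 1 uses both the determinism of the algorithm and beliefs that are far from the realized sequence. We leave open the case of i.i.d. contexts, the trade-off for randomized algorithms, and the trade-off at regret $o(\log T)$. We do not address running time.

## 8. Conclusion

We determined, up to absolute constants, the minimax number of mispriced rounds against a strategic buyer with a linear valuation, for $d\ge2$, small $\varepsilon$, and long horizons. Contexts with geometrically growing stakes cancel the buyer's discount and limit the seller to $O(\log m)$ bits per $\Theta(m)$ rounds. Greedily chosen batches of queries attain this rate. For fixed $d$ and $\gamma$, the $\log^2T$ learning phase of penalized bisection can therefore be shortened by a factor of order $\log\log T$ and no more. For deterministic algorithms with regret $O(\log T)$, its order cannot be improved at all.
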